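# DUAL OPERATIONS WITHOUT CONVEXITY: AN EXACT SHAPLEY–FOLKMAN THEOREM FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal convolute of saddle functions is the value of a game in which two players divide vector budgets, and it can be computed by adding conjugates. We study this formula, in mixed strategies, for payoffs with no concavity or convexity. For continuous payoffs on compact convex sets and relatively interior budgets, its error is bounded by the defects of as many summands as there are resources. Our main result is that the error vanishes once the optimal strategies of the separate priced games have enough total spread relative to their largest diameter. The threshold has the optimal order in the dimension. Among strategies of bounded diameter, sufficiently many copies of a given one always remove its player's side of the error if and only if it is not carried by an additive semigroup of Lebesgue measure zero. The underlying coupling theorem answers a question of R. Wang. It also gives exact saddle points for large replicated contests with several resources and smooth technologies having negative definite Hessians.

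*Key words and phrases.* Extremal convolution, conjugate saddle functions, duality gap, Shapley–Folkman lemma, joint mixability, allocation games.

**Introduction.** McLinden [8] showed that addition and extremal convolution of concave-convex functions are dual operations, with a view to constrained minimax problems. The extremal convolute of $K_1,\dots,K_r$ is the value of the following game. One player divides a budget $u\in R^m$ into parts $x_1,\dots,x_r$, the other divides $v\in R^n$ into parts $y_1,\dots,y_r$, and the second pays the first $\sum K_i(x_i,y_i)$. Duality allows the budgets to be replaced by prices, after which the game falls apart into $r$ small ones. The best known games of this form, however, are not concave-convex. In the Colonel Blotto game, for instance, $K_i$ is a multiple of $\operatorname{sgn}(x_i-y_i)$. We ask what remains of the duality when concavity and convexity are dropped.

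Mixed strategies are then needed, and a new difficulty appears. Prices balance a budget only on average, while a player must balance it in every play. The optimal strategies of the small games have to be coupled so that their sum is constant. The Shapley–Folkman lemma suggests that this can be done approximately, and we obtain the corresponding error bounds. Our main finding is that a fixed number of suitably diffuse strategies makes an *exact* coupling possible, however many arbitrary strategies of bounded diameter accompany them. We also characterize the strategies whose repetition has this effect. These results assume that market-clearing prices exist. We prove that they do for continuous payoffs on compact convex sets at relatively interior budgets, and for a class of discontinuous contests.

For minimization, estimates of the duality gap by the Shapley–Folkman lemma [16] go back to Aubin and Ekeland [1]; see also [4], [17]. For the Blotto game, the method of finding marginals and then coupling them appears in Gross–Wagner [2], Roberson [11] and Kovenock–Roberson [5]. Vu, Loiseau and Silva [18] obtain approximate equilibria when there are many battlefields. Closest to our work is that of Perchet, Rigollet and Le Gouic [9], who obtain exact Blotto equilibria from the theory of couplings with constant sum.

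The principal results of that theory concern special densities on the line, such as monotone densities (Wang–Wang [20]) and identical densities bounded away from zero on an interval (Puccetti–Wang–Wang [10]). Wang [21, Problem 7] asked whether $r$ copies of any absolutely continuous distribution on a bounded interval can be so coupled for all large $r$. We prove this in every dimension, for a larger class of distributions.

Section 1 states and discusses the results. Section 2 contains the proofs.

## 1. Results and discussion

For convex analysis we follow [12]. The norm $\|\cdot\|$ is the maximum norm, the $e_k$ are the coordinate vectors, and $\mathbf 1=\sum e_k$. A *law* is a Borel probability measure with compact support. The mean of a law $\mu$ is $\bar\mu$, and its *diameter* is that of its support. A *coupling* of laws $\mu_1,\dots,\mu_r$ is a family of random vectors $X_i$ with these laws on one probability space.

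Let $\beta_d$ be the least number such that any finitely many vectors $z_j\in[-1,1]^d$ admit signs with $\|\sum\pm z_j\|\le\beta_d$. It is nondecreasing in $d$, and
$$1\le\beta_d\le\min\{d,\ \kappa\sqrt d\}$$
for an absolute constant $\kappa$. The bound $d$ comes from rounding a vertex of $\{t\mid \sum t_jz_j=0,\ |t_j|\le1\}$. The bound $\kappa\sqrt d$ is Spencer's theorem [15]; the passage from $d$ vectors to any number costs at most a factor of two [6].

Throughout, $C_i\subset R^m$ and $D_i\subset R^n$ are nonempty closed convex sets, and $K_i$ is a bounded Borel function on $C_i\times D_i$. For laws $\mu$ on $C_i$ and $\nu$ on $D_i$ we write $K_i(\mu,\nu)=\iint K_i\,d\mu\,d\nu$, identifying points with point masses.

A *division* of $u$ is a family $x_i\in C_i$ with $\sum x_i=u$, and similarly for $v$. In the *constrained game* the players choose the laws of independent random divisions $(X_i)$ of $u$ and $(Y_i)$ of $v$. The payoff is $E\sum K_i(X_i,Y_i)$. Its sup inf and inf sup are denoted by $\underline H(u,v)$ and $\overline H(u,v)$. These are the two extremal convolutes in mixed strategies.

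A pair of laws $(\mu,\nu)$ is *optimal for $K_i$ at prices* $(p,q)$ if, for all $x\in C_i$ and $y\in D_i$,
$$K_i(x,\nu)-\langle x-\bar\mu,p\rangle\ \le\ K_i(\mu,\nu)\ \le\ K_i(\mu,y)-\langle y-\bar\nu,q\rangle. \tag{1}$$
In that case we put
$$K_i^*(p,q)=\langle\bar\mu,p\rangle+\langle\bar\nu,q\rangle-K_i(\mu,\nu).$$
This is the saddle value in mixed strategies of $\langle x,p\rangle+\langle y,q\rangle-K_i(x,y)$, so it does not depend on the pair.

A *price equilibrium* at $(u,v)$ consists of prices $(p,q)$ and pairs $(\mu_i,\nu_i)$, optimal for $K_i$ at those prices, with $\sum\bar\mu_i=u$ and $\sum\bar\nu_i=v$. Its value is
$$L(u,v)=\sum K_i(\mu_i,\nu_i)=\langle u,p\rangle+\langle v,q\rangle-\sum K_i^*(p,q).$$
For two price equilibria at $(u,v)$, integrating (1) gives $L\le\sum K_i(\mu_i,\nu_i')\le L'$. By symmetry, the value depends only on $(u,v)$.

**Theorem 1.** *Let the $C_i$ and $D_i$ be compact and the $K_i$ continuous. Then each $K_i^*$ is a finite concave-convex function on $R^m\times R^n$. At every $(u,v)\in\operatorname{ri}\sum C_i\times\operatorname{ri}\sum D_i$ there is a price equilibrium, and*
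$$L(u,v)=(K_1^*+\dots+K_r^*)^*(u,v),$$
*the lower and upper conjugates being equal there.*

By [8, Theorem 2], the right side is the extremal convolute of the concave-convex classes $[K_i^{**}]$. The problem is to compare it with $\underline H$ and $\overline H$. Define the defects
$$\rho_i=\sup_{\mu,y}\{K_i(\mu,y)-K_i(\bar\mu,y)\},\qquad \sigma_i=\sup_{x,\nu}\{K_i(x,\bar\nu)-K_i(x,\nu)\}.$$
Let $\rho$ be the sum of the $\min\{m,r\}$ largest $\rho_i$, and $\sigma$ the sum of the $\min\{n,r\}$ largest $\sigma_i$.

**Theorem 2.** *Suppose there is a price equilibrium at $(u,v)$.*

(i) *One has*
$$L(u,v)-\rho\le\underline H(u,v)\le\overline H(u,v)\le L(u,v)+\sigma.$$

(ii) *If every $C_i$ is $[0,1]^m$, every $K_i$ has oscillation at most $\omega$, and $u/r\in[\eta,1-\eta]^m$ with $0<\eta\le\frac12$, then*
$$\underline H(u,v)\ge L(u,v)-\lceil2\beta_m\rceil\,\omega/\eta.$$
*The symmetric statement holds for $\overline H$.*

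For continuous concave-convex payoffs on compact sets, $\rho=\sigma=0$, and we recover McLinden's formula at relatively interior budgets. Part (ii) replaces the order $m$ by $\sqrt m$ on cubes. For general sets (i) is sharp. Take $r=m$, $C_i=[0,e_i]$, $D_i=\{0\}$, $K_i(te_i,0)=|2t-1|$ and $u=\frac12\mathbf 1$. Then $L=\rho=m$, while the only division has payoff zero.

We turn to exactness. A vector $s$ is a *spread* of a law $\mu$ on $R^d$ if $\mu$ is the law of $a+U\ell$ and $s=E\ell$, where

- $a$ and $\ell$ are random vectors, and $\ell$ is always a nonnegative multiple of some $e_k$;
- $U$ is uniform on $[-\frac12,\frac12]$ and independent of $(a,\ell)$.

Thus $\mu$ is written as a mixture of uniform laws on axis-parallel segments, and $s$ records their expected extent in each direction. Every law has spread $0$. A law dominating $\varepsilon$ times the uniform law on an axis-parallel cube of side $\delta$ has spread $(\varepsilon\delta/d)\mathbf 1$.

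Call a finite list of laws on $R^d$ *ample* if, for some $\Delta>0$, all have diameter at most $\Delta$ and they have spreads $s_i$ satisfying, in each coordinate,
$$\sum_i s_i\ \ge\ 14\,\beta_{2d}\,\Delta\,\mathbf 1. \tag{2}$$
The right side does not depend on the length of the list. For $d=1$ it is at most $28\Delta$.

**Theorem 3.** *Let $(p,q)$ and $(\mu_i,\nu_i)$ form a price equilibrium at $(u,v)$. If $(\mu_i)$ is ample, then $\underline H(u,v)\ge L(u,v)$. If $(\nu_i)$ is ample, then $\overline H(u,v)\le L(u,v)$. If both are ample, the constrained game has a saddle point with marginals $\mu_i$ and $\nu_i$, and*
$$\underline H(u,v)=\overline H(u,v)=\langle u,p\rangle+\langle v,q\rangle-\sum K_i^*(p,q).$$

The existence of a value is part of the conclusion. Discontinuous allocation games need not have one [14].

In a minimization problem, an optimal law has nonzero spread only if the priced objective happens to be constant on a segment. In a game the opponent can enforce such indifference. Consider $\frac12\operatorname{sgn}(x-y)$ on $[0,1]^2$ at prices $p,-q\in[1,2]$, and put $h=1/\max\{p,-q\}$. The laws with densities $-q$ and $p$ on $[0,h]$, and remaining mass at $0$, form an optimal pair. Each has a spread of at least $\frac14$. Hence 112 such summands remove the gap created by *any number of arbitrary continuous payoffs* on $[0,1]^2$, at all the budgets generated by these pairs and by optimal pairs for the other payoffs at the same prices.

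The order $\sqrt d$ in (2) cannot be lowered. Let $m$ be a power of two, and let $h_1,\dots,h_m\in\{-1,1\}^m$ be orthogonal. With all $D_i=\{0\}$, take the payoff $|t|$ on each segment $\{th_j/2\mid |t|\le1\}$, and $N$ zero payoffs on each segment $[-e_k/2,e_k/2]$. At zero prices, choose equally likely endpoints on the former segments and uniform laws on the latter. This is a price equilibrium at $(0,0)$ with $L=m$, $\Delta=1$ and total spread $N\mathbf 1$. By orthogonality, $\|\sum\pm h_j/2\|\ge\sqrt m/2$ for all signs. So if $N<\sqrt m$, no division has payoff $m$, and compactness gives $\overline H<L$.

Singular laws can remove the gap too. Call a law *thin* if it is carried by a Borel set which is closed under addition and has Lebesgue measure zero. Discrete laws are thin. A law is not thin if some sum of copies of it, however dependent, has a nonzero absolutely continuous part. For example, the Cantor law is not thin: two copies can be coupled digit by digit so that the digit sums $0,2,4$ are equally likely, and their sum is then uniform.

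**Theorem 4.** *For a law $\mu$ on $R^m$ the following are equivalent.*

(a) *$\mu$ is not thin.*

(b) *For every $\Delta>0$ there is an $N$ with this property. Whatever $n$, $r$ and the payoffs, $\underline H(u,v)\ge L(u,v)$ at every price equilibrium in which all the $\mu_i$ have diameter at most $\Delta$ and at least $N$ of them equal $\mu$.*

*If $\mu$ is thin, (b) fails already for continuous payoffs on cubes with $n=1$. The symmetric statements hold for the minimizer.*

In particular, suppose $(\mu,\nu)$ is optimal for $K$ at some prices and neither law is thin. Then for all large $r$ the game with $r$ summands $K$ and budgets $(r\bar\mu,r\bar\nu)$ has value exactly $rK(\mu,\nu)$.

The hypotheses of Theorems 3 and 4 concern optimal strategies. Those of the next theorem concern only the data. A *technology* is a $C^2$ function on a nonnegative orthant which vanishes at $0$, has positive first partial derivatives and negative definite Hessian everywhere, and is unbounded along each axis. An example is $\sum\alpha_k\log(1+x_k)$ with $\alpha_k>0$.

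**Theorem 5.** *Let $f_i$ and $g_i$ be technologies on $R^m_+$ and $R^n_+$, let $w_i>0$, and put*
$$K_i(x,y)=\tfrac12w_i\operatorname{sgn}\bigl(f_i(x)-g_i(y)\bigr),\qquad i=1,\dots,r.$$
*If $u$ and $v$ have positive coordinates, there is a price equilibrium at $(u,v)$. For all sufficiently large $N$, the constrained game with $N$ copies of each $K_i$ and budgets $(Nu,Nv)$ has a saddle point, and its value is $NL(u,v)$.*

Here the optimal laws live on curves, so the treatment of singular laws is needed.

Theorems 3, 4 and 5 rest on two results which do not mention games. As in [20], a list of laws is (jointly) *mixable* if it has a coupling with almost surely constant sum. The constant is necessarily the sum of the means.

**Theorem 6.** *Every ample list of laws on $R^d$ is mixable.*

A decreasing density on $[a,b]$ is a mixture of uniform laws on intervals $[a,t]$, and so has spread $2(\bar\mu-a)$. The necessary and sufficient condition of [20] for such densities therefore says that these spreads add up to at least twice the largest diameter. Theorem 6 has a larger constant, but it allows arbitrary shapes and any dimension.

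**Theorem 7.** *Let $\mu$ be a law on $R^d$.*

(i) *Suppose $\mu$ is not thin. For every $\Delta>0$ there is an $N$ such that every finite list of laws of diameter at most $\Delta$ containing $N$ copies of $\mu$ is mixable. In particular, $r$ copies of $\mu$ are mixable for all large $r$.*

(ii) *Suppose $\mu$ is thin. No list consisting of copies of $\mu$ and one absolutely continuous law is mixable. If also $\mu$ is not supported in a hyperplane, then for almost every $\theta\in R^d$ no positive number of copies of the law proportional to $e^{\langle\theta,x\rangle}\mu(dx)$ is mixable.*

(iii) *If $\mu$ is uniform on a convex body, then $r$ copies of $\mu$ are mixable whenever $r\ge14\beta_{2d}d^2$.*

Part (i) answers [21, Problem 7]. Problem 5 of [21] asks whether $r\ge d+1$ suffices in (iii). We do not settle that question; our bound has order $d^{5/2}$.

## 2. Proofs

We prove Theorems 6 and 7 first, then Theorems 1 through 5.

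Two standard facts will be used repeatedly. The first is *gluing*: if a random vector $Z$ has the law of $\Phi(W)$, then on an enlarged probability space we may arrange that $Z=\Phi(W)$, by drawing $W$ from its conditional law. The second concerns limits. If lists of laws in a fixed compact set converge weakly, their couplings have a weak cluster point, which couples the limits. An almost sure bound $\|\sum(X_i-EX_i)\|\le b$ passes to this cluster point. In particular, mixability does.

The first lemma randomizes the halving argument of discrepancy theory [6]. For couplings with bounded deviation on the line, compare [19].

**Lemma 1.** *Laws $\mu_1,\dots,\mu_r$ on $R^d$ of diameter at most $1$ have a coupling with $\|\sum(X_i-\bar\mu_i)\|\le\beta_d$ almost surely.*

**Proof of Lemma 1.** By approximation we may assume that each $\mu_i$ is uniform on a list of $2^j$ points, repetitions being allowed. Pair the entries within each list. Apply the definition of $\beta_d$ to the differences of all the pairs in all the lists. This labels the members of each pair $z^+,z^-$ so that $\|\sum(z^+-z^-)\|\le\beta_d$.

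Toss one fair coin, and retain either all the $z^+$ or all the $z^-$. The sum of the means of the lists changes by $\pm2^{-j}\sum(z^+-z^-)$. Repeat until each list has one entry $X_i$. Every original entry survives with probability $2^{-j}$, so $X_i$ has law $\mu_i$. The total change has norm at most $\beta_d(2^{-j}+\dots+2^{-1})\le\beta_d$. ∎

The second lemma says that uniform variables can reproduce a bounded error of mean zero. The use of the sphere goes back to the classical Blotto solutions [2]. For uniform variables of equal length, sharper results are in [7].

**Lemma 2.** *Let $b\ge1$, and let $l_1,\dots,l_N\in[0,1]$ have sum at least $4b+1$. Let $Z$ be a real random variable with finitely many values, $EZ=0$ and $|Z|\le b$. Then there are $U_1,\dots,U_N$, each uniform on $[-\frac12,\frac12]$, such that $\sum l_jU_j$ has the law of $Z$.*

**Proof of Lemma 2.** Split the indices into two sets, on each of which the $l_j$ add up to at least $2b$. Let $J$ be either set, and let $0\le t\le2b$. None of the numbers $t$ and $l_j$, $j\in J$, exceeds the sum of the others. They are therefore the side lengths of a closed, possibly degenerate polygon. So there are Euclidean unit vectors $w,w_j\in R^3$ with $\sum_Jl_jw_j=tw$.

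Let $\Theta$ be uniform on the unit sphere. By Archimedes' theorem, $U_j=\frac12\langle\Theta,w_j\rangle$ is uniform on $[-\frac12,\frac12]$, and $\sum_Jl_jU_j=\frac t2\langle\Theta,w\rangle$ is uniform on $[-\frac t2,\frac t2]$. By gluing, either index set can thus represent any given variable which is uniform on that interval.

The laws representable as in the lemma form a convex set, and the law of $Z$ is a finite mixture of mean-zero laws with at most two values. It suffices to treat these. For the point mass at $0$, take $t=0$.

Otherwise let the values be $\alpha>0$ and $-\alpha'<0$, and put $t=\alpha+\alpha'\le 2b$. Let $V$ be uniform on $[-\frac t2,\frac t2)$, and let $V'$ be $V+\alpha$ reduced modulo $t$ to the same interval. Then $V'$ is uniform. The difference $V'-V$ equals $\alpha$ with probability $\alpha'/t$ and $-\alpha'$ otherwise, which is the required law. Represent $V'$ by one index set and $-V$ by the other. ∎

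**Proof of Theorem 6.** We shall form two independent groups of summands and let each cancel the error of the other.

Scale so that $\Delta=1$, and put $b=\beta_{2d}$. Write $\mu_i$ as the law of $a_i+U\ell_i$, with $s_i=E\ell_i$ satisfying (2). Almost every segment in this mixture lies in the support of $\mu_i$. Hence the law of $(a_i,\ell_i)$ has diameter at most $1$ in $R^{2d}$. Approximate it by laws on finite subsets of its support. Since mixability passes to limits, we may assume that each $(a_i,\ell_i)$ has finitely many values and that $\sum s_i\ge13b\mathbf 1$.

Choose signs with $\|\sum\pm s_i\|\le b$. They split the indices into groups $A$ and $B$, each with total spread at least $6b\mathbf 1$. Within each group $G$, couple the pairs $(a_i,\ell_i)$ by Lemma 1, and call the resulting family $W_G$. Since $Ea_i=\bar\mu_i$, the error $Z_G=\sum_{i\in G}(a_i-\bar\mu_i)$ has mean zero, and almost surely
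$$\|Z_G\|\le b,\qquad \sum_{i\in G}\ell_i\ge5b\mathbf 1\ge(4b+1)\mathbf 1. \tag{3}$$
Take $W_A$ and $W_B$ independent.

Condition on one of the finitely many values of $W_A$. By independence, $Z_B$ still has mean zero. For each coordinate $k$, consider the indices $i\in A$ for which $\ell_i$ is a positive multiple of $e_k$. By (3), Lemma 2 and gluing, we can choose uniform variables $U_i$ for these indices so that the $k$th coordinate of $\sum U_i\ell_i$ equals that of $-Z_B$. Different coordinates use disjoint sets of indices. If $\ell_i=0$, choose any uniform $U_i$.

Doing this for every value of $W_A$, we obtain
$$\sum_{i\in A}U_i\ell_i=-Z_B,$$
where each $U_i$, $i\in A$, is uniform conditionally on $W_A$. In particular, $U_i$ is independent of $(a_i,\ell_i)$. The same construction with the groups exchanged gives
$$\sum_{i\in B}U_i\ell_i=-Z_A,$$
where each $U_i$, $i\in B$, is uniform and independent of $(a_i,\ell_i)$.

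Every $X_i=a_i+U_i\ell_i$ therefore has law $\mu_i$, and
$$\sum(X_i-\bar\mu_i)=Z_A+Z_B-Z_B-Z_A=0.\qquad∎$$

To reach all laws that are not thin, we use the duality theorem for marginal problems [3] in the following form. Given probability measures on finitely many compact metric spaces and a closed subset $F$ of the product, the maximal probability of $F$ over all couplings equals the infimum of the sum of the integrals of continuous functions $f_i$ satisfying $\sum f_i(x_i)\ge1_F$. Since then $\sum\min f_i\ge0$, shifting constants makes all the $f_i$ nonnegative.

**Lemma 3.** *If $\mu$ is not thin, then some coupling of finitely many copies of $\mu$ has a sum whose law is not singular.*

**Proof of Lemma 3.** Suppose all such sums are singular. Fix $j\ge1$, and let $\lambda$ be uniform on a cube containing all sums of $j$ points of the support of $\mu$. In any coupling $X_1,\dots,X_j,Y$ of $\mu,\dots,\mu,\lambda$, the event $\sum X_i=Y$ has probability zero.

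By duality, for each $l\ge1$ there are nonnegative continuous functions $f_{1l},\dots,f_{jl},g_l$ whose integrals add up to less than $2^{-l}$, and such that
$$f_{1l}(x_1)+\dots+f_{jl}(x_j)+g_l(x_1+\dots+x_j)\ge1$$
for all $x_i$ in the support of $\mu$. As $l\to\infty$, all the $f_{il}$ tend to zero on a Borel set $A_j$ of full $\mu$-measure, and $g_l\to0$ almost everywhere. At a sum of $j$ points of $A_j$, however, $\liminf g_l\ge1$. So these sums form a Lebesgue null set.

Choose a $\sigma$-compact set $A\subset\bigcap_jA_j$ of full $\mu$-measure. The finite sums of points of $A$ form a $\sigma$-compact null set which is closed under addition and carries $\mu$. Thus $\mu$ is thin. ∎

**Proof of Theorem 7.** (i) By Lemma 3, the law $\lambda$ of some sum of $j$ copies of $\mu$ dominates $h(x)\,dx$, with $0\le h\le1$ and $\int h>0$. The function $h*h$ is continuous and not identically zero. Hence $\lambda*\lambda$ dominates a positive multiple of the uniform law on a cube, and has a spread $\gamma\mathbf 1$ with $\gamma>0$. It is also the law of a sum of $2j$ copies of $\mu$.

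Choose an integer $M$ with $M\gamma\ge14\beta_{2d}\cdot2j\Delta$, and put $N=2jM$. In a list as in (i), replace $M$ blocks of $2j$ copies of $\mu$ by $M$ copies of $\lambda*\lambda$. The new list is ample, with diameter bound $2j\Delta$. Couple it by Theorem 6, and recover the members of each block by gluing.

(ii) Let $S$ be a null set, closed under addition, which carries $\mu$. Every sum of copies of $\mu$ lies in $S$ almost surely. It therefore cannot be a constant minus an absolutely continuous vector.

The tilted laws are also carried by $S$. If $r$ copies of one of them are mixable, its mean lies in $r^{-1}S$. When $\mu$ is not supported in a hyperplane, the map from $\theta$ to this mean is a local diffeomorphism, because its derivative is a positive definite covariance matrix. The preimage of $\bigcup_rr^{-1}S$ is thus null.

(iii) Let $C$ be the body. Use as a basis $d$ vectors of $C-C$ with maximal absolute determinant. In these coordinates $C$ has diameter at most $1$, by Cramer's rule, and it has a chord of length $1$ in each coordinate direction.

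Fix such a direction. Let $P$ be the projection of $C$ along it, and $l(z)$ the length of the chord over $z\in P$. The function $l$ is nonnegative and concave with maximum $1$, so comparison with a cone gives $\int_Pl\ge|P|/d$. The law $\mu$ is a mixture of uniform laws on these chords, with expected length
$$\frac{\int_Pl^2}{\int_Pl}\ \ge\ \frac{\int_Pl}{|P|}\ \ge\ \frac1d.$$
Choosing the direction uniformly at random gives a spread of at least $d^{-2}\mathbf 1$. Theorem 6 now applies. ∎

**Proof of Theorem 1.** The laws on $C_i$ and on $D_i$ form weakly compact convex sets, on whose product $K_i$ is continuous and affine in each argument. By the minimax theorem, optimal pairs exist at all prices, and $K_i^*(p,q)$ is both the $\min_\mu\max_\nu$ and the $\max_\nu\min_\mu$ of
$$\langle\bar\mu,p\rangle+\langle\bar\nu,q\rangle-K_i(\mu,\nu).$$
The first expression is concave in $p$, and the second is convex in $q$.

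The minimax theorem also gives a saddle point $((\mu_i),(\nu_i))$ of $\sum K_i(\mu_i,\nu_i)$ subject to $\sum\bar\mu_i=u$ and $\sum\bar\nu_i=v$. The function
$$u'\ \longmapsto\ \max\Bigl\{\sum K_i(\mu_i',\nu_i)\Bigm|\sum\bar\mu_i'=u'\Bigr\}$$
is finite and concave on $\sum C_i$, so it has a supergradient $p$ at $u$ [12, Theorem 23.4]. Then $(\mu_i)$ maximizes $\sum[K_i(\mu_i',\nu_i)-\langle\bar\mu_i',p\rangle]$ without the budget constraint. This gives the first inequality of (1) for each $i$. A vector $q$ for the second is found in the same way, and we have a price equilibrium.

Inserting $\mu_i$ in the min max, and $\nu_i$ in the max min, gives
$$K_i^*(p',q)\le K_i^*(p,q)+\langle\bar\mu_i,p'-p\rangle,\qquad K_i^*(p,q')\ge K_i^*(p,q)+\langle\bar\nu_i,q'-q\rangle.$$
Summing over $i$ shows that $(p,q)$ is a saddle point of $\langle u,\cdot\rangle+\langle v,\cdot\rangle-\sum K_i^*$, with value $L(u,v)$. This is the conjugacy formula. ∎

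For the next three proofs, note that summing (1) at a price equilibrium yields
$$\sum K_i(x_i,\nu_i)\ \le\ L(u,v)\ \le\ \sum K_i(\mu_i,y_i) \tag{4}$$
for all divisions $(x_i)$ of $u$ and $(y_i)$ of $v$.

**Proof of Theorem 2.** By symmetry it suffices to bound $\underline H$ from below.

(i) Let $Q$ be the set of lists of laws $(\pi_i)$ such that $\pi_i$ is carried by the support of $\mu_i$ and $\sum\bar\pi_i=u$. It is compact, convex and metrizable.

At an extreme point of $Q$, at most $m$ of the $\pi_i$ are not point masses. Otherwise, for $m+1$ indices we could write $\pi_i=\frac12(\pi_i'+\pi_i'')$ with $\pi_i'\ne\pi_i''$. There are numbers $|t_i|\le\frac12$, not all zero, with $\sum t_i(\bar\pi_i'-\bar\pi_i'')=0$. Both perturbations $\pi_i\pm t_i(\pi_i'-\pi_i'')$ would then stay in $Q$, a contradiction.

By Choquet's theorem there is a random extreme point $(\pi_i)$ with $E\pi_i=\mu_i$. Let the maximizer play the random division $(\bar\pi_i)$. For every division $(y_i)$,
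$$\sum K_i(\bar\pi_i,y_i)\ \ge\ \sum K_i(\pi_i,y_i)-\rho.$$
Take expectations and use (4).

(ii) Put $J=\lceil2\beta_m\rceil$ and $\theta=J/(2\eta r)$. If $\theta\ge1$, the trivial bound $\underline H\ge L-r\omega$ suffices. Assume $\theta<1$, so that $J<r$. Define $z$ by
$$\theta(r-J)z=\theta u+(1-\theta)\sum_{i\le J}\bar\mu_i-\tfrac J2\mathbf 1.$$
Since $\theta\eta r=J/2$, each coordinate on the right lies between $0$ and $\theta(r-J)$. Thus $z\in[0,1]^m$.

For $i>J$ put $\mu_i'=(1-\theta)\mu_i+\theta\delta_z$. The means of these laws add up to $u-\frac J2\mathbf 1$. Couple them by Lemma 1, so that their sum is $u-\frac J2\mathbf 1+Z$ with $\|Z\|\le J/2$. For $i\le J$ play $\frac12\mathbf 1-Z/J$, which lies in the cube. This is a random division of $u$. Relative to the right side of (4), it loses at most
$$J\omega+\theta(r-J)\omega\le J\omega/\eta.\qquad∎$$

**Proof of Theorem 3.** If $(\mu_i)$ is mixable, a coupling with constant sum is a random division of $u$. Its payoff against a division $(y_i)$ is $\sum K_i(\mu_i,y_i)$, so by (4) it guarantees at least $L(u,v)$. Likewise, if $(\nu_i)$ is mixable, the minimizer can guarantee at most $L(u,v)$. When both lists are mixable, the two couplings form a saddle point. Theorem 6 supplies the mixability. ∎

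**Proof of Theorem 4.** That (a) implies (b) follows from Theorem 7(i) and the preceding proof.

Suppose $\mu$ is thin. Let $C$ be a cube containing its support, and let $\lambda$ be uniform on $C$. Choose a sequence $(g_l)$ dense in the unit ball of the continuous functions on $C$. For a law $\alpha$ on $C$, define a continuous payoff on $C\times[0,1]$ by
$$K_\alpha(x,y)=\sum_{l\ge1}2^{-l}\Bigl(g_l(x)-\int g_l\,d\alpha\Bigr)\cos2\pi ly.$$
For any $N\ge28$, let $(\mu_i)$ consist of $N$ copies of $\mu$ and one of $\lambda$, and put $K_i=K_{\mu_i}$. With all $\nu_i$ uniform on $[0,1]$, both $K_i(\mu_i,\cdot)$ and $K_i(\cdot,\nu_i)$ vanish. So we have a price equilibrium with zero prices and $L=0$.

By Theorem 7(ii), the marginals $\pi_i$ of a random division of $u=\sum\bar\mu_i$ cannot all equal the $\mu_i$. Hence
$$c=\int g_l\,d(\pi_i-\mu_i)\ne0$$
for some $i$ and $l$. Replace this one $\nu_i$ by the density $1-\operatorname{sgn}(c)\cos2\pi ly$, which still has mean $\frac12$. The other $N$ uniform laws make the list ample. By Theorem 6 the minimizer can play these marginals, and the payoff is then $-2^{-l-1}|c|<0$.

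The constrained game is continuous on compact sets, so the maximizer has an optimal strategy. Applying the argument to that strategy gives $\underline H<0=L$. The diameter of $C$ does not depend on $N$, and so (b) fails. ∎

**Proof of Theorem 5.** We solve one priced contest, find clearing prices, and then apply Theorem 7.

*One contest.* Drop the index $i$, and let $p$ and $z=-q$ have positive coordinates. For $c\ge0$ let $\xi(c)$ be the unique maximizer of $f$ on $\{x\ge0\mid\langle x,p\rangle=c\}$. The function $f(\xi(c))$ is concave, strictly increasing and unbounded. It vanishes at $0$ and is at most a constant times $c$. Its inverse $\varphi(t)$ is the least cost of producing the effort $t$. Thus $\varphi$ is convex, and on bounded intervals its slopes lie between positive constants. Define $\psi$ similarly from $g$ and $z$.

We use the usual equilibrium of a two-player all-pay contest (compare [13]). Determine $T$ by $\max\{\varphi(T),\psi(T)\}=w$. Let the efforts of the maximizer and the minimizer have the distribution functions
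$$F(t)=1-\frac{\psi(T)-\psi(t)}w,\qquad G(t)=1-\frac{\varphi(T)-\varphi(t)}w\qquad(0\le t\le T).$$
The only possible atoms are at $0$, and $F(0)G(0)=0$. Let $\mu$ and $\nu$ be the laws of the cheapest bundles producing these efforts.

If $t=f(x)>0$, then
$$K(x,\nu)-\langle x,p\rangle\ \le\ w\bigl(G(t)-\tfrac12\bigr)-\varphi(t)\ \le\ \tfrac w2-\varphi(T),$$
with equality for the cheapest bundle when $t\le T$. At $x=0$ the left side is $\frac w2(G(0)-1)$. This obeys the same bound, with equality if $G(0)=0$, and in particular if $\mu$ has an atom at $0$. Together with the symmetric calculation, this proves (1).

The cheapest bundles are unique, so they depend continuously on effort and prices. Hence $\varphi$, $\psi$ and $T$, and therefore $\bar\mu$ and $\bar\nu$, depend continuously on the positive prices.

*Clearing prices.* Let $P_i$ be the probability that the maximizer wins contest $i$. Ties have probability zero. Comparison with the bundle $0$ gives
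$$\langle\bar\mu_i,p\rangle\le w_iP_i,\qquad\langle\bar\nu_i,z\rangle\le w_i(1-P_i). \tag{5}$$
Choose $\Lambda$ so that every coordinate of $\Lambda u$ and $\Lambda v$ exceeds $\sum w_i$. For $0<\varepsilon<\Lambda$, map $(p,z)\in[\varepsilon,\Lambda]^{m+n}$ to the projection on this box of
$$\Bigl(p+\sum\bar\mu_i-u,\ \ z+\sum\bar\nu_i-v\Bigr).$$
By Brouwer's theorem there is a fixed point. At such a point, a price equal to $\Lambda$ would make the mean demand for that resource at least its budget, contrary to (5). So no mean demand exceeds its budget, and the two are equal whenever the price exceeds $\varepsilon$. By concavity and monotonicity, all mean efforts are at most $B=\max_i\max\{f_i(u),g_i(v)\}$.

Suppose that some price equals $\varepsilon$ along a sequence $\varepsilon\to0$. Passing to a subsequence and using symmetry, assume it is a fixed coordinate of $p$. With that resource alone, the maximizer can produce any fixed effort $t$ at a cost tending to zero. By Markov's inequality this wins with probability at least $1-B/t$. Optimality therefore forces $P_i\to1$ for every $i$.

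By (5), $\langle\sum\bar\nu_i,z\rangle\to0$. Each coordinate of $z$ either equals $\varepsilon$ or has demand equal to its positive budget, so $z\to0$. The same reasoning applied to the minimizer now gives $P_i\to0$, a contradiction. Thus for small $\varepsilon$ all prices exceed $\varepsilon$, and the fixed point is a price equilibrium.

*Coupling.* Return to one contest, at the equilibrium prices, and put $I=[0,\varphi(T)]$. We first show that $\xi$ is Lipschitz on $I$. Let $\theta(x)=\max_k\partial_kf(x)/p_k$. For $c>0$ and $x=\xi(c)$, the optimality conditions say that $\nabla f(x)\le\theta(x)p$, with equality in the coordinates where $x$ is positive. Combining them for $x=\xi(c)$ and $x'=\xi(c')$ gives
$$\langle\nabla f(x)-\nabla f(x'),x'-x\rangle\ \le\ (\theta(x)-\theta(x'))(c'-c).$$
On the compact set $\{x\ge0\mid\langle x,p\rangle\in I\}$, the left side is at least a positive constant times $\|x-x'\|^2$, and $\theta$ is Lipschitz. So $\xi$ is Lipschitz, as claimed.

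Let $M$ be the linear span of $\xi(I)$, and let $d=\dim M$. Since $\xi(0)=0$, no proper subspace of $M$ contains $\xi'(c)$ for almost every $c$. By induction and Fubini's theorem, $\xi'(c_1),\dots,\xi'(c_d)$ are linearly independent on a subset of $I^d$ of positive measure. The area formula then shows that the Lipschitz map
$$(c_1,\dots,c_d)\longmapsto\xi(c_1)+\dots+\xi(c_d)$$
cannot send a set of full measure in $I^d$ into a null subset of $M$.

Under $\mu$, the expenditure $c$ has a positive density on $I$, besides a possible atom at $0$. Any Borel set carrying $\mu$ therefore contains $\xi(c)$ for almost every $c\in I$. If it is closed under addition, it is not null in $M$. So $\mu$, regarded as a law on $M$, is not thin.

By Theorem 7(i), for all large $N$ the $N$ copies of each $\mu_i$ are mixable, and likewise those of each $\nu_i$. The replicated pairs form a price equilibrium at $(Nu,Nv)$ with value $NL(u,v)$. Combining the couplings over $i$ gives a saddle point, as in the proof of Theorem 3. ∎
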